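# A square-root bound for the two-stage capacitated time minimization transportation problem with restricted flow and random link times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the two-stage capacitated time minimization transportation problem with restricted flow (TSCTMTP-F) on $m$ sources and $n$ destinations. Algorithm-C of Kaur *et al.* [*RAIRO-Oper. Res.* **58** (2024) 2733–2766] solves it through at most $mn$ restricted problems. We show that it can need order $mn$ of them even when the link times are independent and uniform. We then analyse a bisection method (Algorithm-D) that is exact on every instance. If the link times are drawn independently from any one distribution, and all other data are arbitrary but fixed, it solves $O(\sqrt{mn}\log^{7/2}(mn))$ restricted problems in expectation. For independent times whose laws are at most $\phi$ times a common law, the bound is multiplied by $\sqrt\phi$. This analysis is tight up to logarithmic factors. For arbitrary times, $O((B+1)\log(mn))$ restricted problems suffice, where $B$ is the total minimum requirement. The upper bounds extend to any fixed number of stages when only the first has destination requirements. Finally, under the Orthogonal Vectors conjecture, no algorithm solves all instances in time $O((mn)^{2-\varepsilon})$.

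**Keywords.** Time transportation problem, two-stage, flow constraint, smoothed analysis.

## 1. Introduction

A transportation problem asks how to ship a commodity from sources to destinations within given availabilities and requirements. When delivery is urgent, the longest time among the links used matters more than cost. This is the time minimization transportation problem, studied by Hammer [9] among others.

Limited resources often force shipment in two stages, and the sum of the stage times is then minimized. Sharma *et al.* [17] studied a capacitated problem of this kind, and Xie and Li [19] gave flow-based algorithms for it. P. Kaur *et al.* [10] prescribed the amount shipped in each stage, which gives TSCTMTP-F. S. Kaur *et al.* [11] found that the method of [10] can miss the optimum, and replaced it by Algorithm-C. Their main result [11, Thm. 4.18 and Rem. 4.16] is that Algorithm-C finds an optimal schedule after at most $N$ restricted problems. Here $N\le s\le mn$, and $s$ is the number of distinct link times.

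Recently, Paladugu and Khurana [14] solved the extension to $k$ stages with $O(s^2)$, or alternatively $O(ks\log(s+1))$, maximum flows. Their implementation searches the Stage-I times by interval branch-and-bound, but the bound stated for it remains linear in $s$. Thus, when the times are distinct, the guarantees of [11] and [14] are no better than order $mn$ flow computations in general.

This paper lowers that number to $\sqrt{mn}$, up to logarithmic factors and in expectation, for independent, identically distributed times on an arbitrary network. The result also covers randomly perturbed times (Theorem 4.9). We further give bounds for arbitrary times, and a conditional lower bound showing that the square-root saving cannot hold on all instances.

The contribution is the analysis, since the search scheme itself is not new. It is a best-first interval search in the spirit of Piyavskii [15] and of the acceleration in [14]. For instance-dependent bounds on such searches, see [1]. The closest probabilistic result we know is due to Odlyzko [13]: finding with certainty the maximum of a simple random walk of length $\nu$ takes order $\sqrt\nu$ probes on average. Our objective is determined by an arbitrary capacitated network and need not have independent increments, so a different argument is required.

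Section 2 formulates the problem and recalls Algorithm-C. Section 3 exhibits random instances on which it is slow. Section 4 presents Algorithm-D and proves the main theorem. A numerical example follows in Section 5, running times and lower bounds in Section 6, and concluding remarks in Section 7.

## 2. Mathematical formulation of TSCTMTP-F

We use the following notation.

- $I$, $J$: the $m$ sources and the $n$ destinations.
- $E=I\times J$: the links, $M=mn\ge2$ in number.
- $a_i,b_j,u_e\in\mathbb Z_{\ge0}$: availabilities, minimum requirements and link capacities. We write $b(K)=\sum_{j\in K}b_j$ and $B=b(J)$.
- $t_e\ge0$: the link times, with distinct values $t^1<\dots<t^s$. We write $E(\alpha)=\{e:t_e\le\alpha\}$.
- $F_1,\dots,F_k$: the positive integer flows of the $k\ge2$ stages, where $F_1\ge B$.

A *schedule* consists of $x^1,\dots,x^k\in\mathbb Z_{\ge0}^E$ such that, for all $i,e,h,j$,

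$$\sum_{h}\sum_j x^h_{ij}\le a_i,\qquad \sum_h x^h_e\le u_e,\qquad \sum_e x^h_e=F_h,\qquad \sum_i x^1_{ij}\ge b_j .$$

Stage $h$ takes time $T_h=\max\{t_e:x^h_e>0\}$. We seek the minimum $T^*$ of $T_1+\dots+T_k$. The case $k=2$ is TSCTMTP-F, called problem $P_3$ in [11]. Whether a schedule exists does not depend on the times.

Number the later stages so that $F_2\le\dots\le F_k$, and put $C_h=F_2+\dots+F_h$. For $X\subseteq E$ and $K\subseteq J$, put $X_K=X\cap(I\times K)$ and

$$\rho(X)=\sum_{i\in I}\min\Big\{a_i,\sum_{j:(i,j)\in X}u_{ij}\Big\}.$$

The network in the next proof is of the kind used in [14, 19].

**Theorem 2.1.** *Let $X\subseteq E$ and $Y_2\subseteq\dots\subseteq Y_k\subseteq E$. There is a schedule with $x^1$ supported on $X$ and each later $x^h$ supported on $Y_h$ if and only if, for all $K\subseteq J$ and $h\ge2$,*

$$\rho(X_K)\ge b(K),\qquad \rho(X)\ge F_1,\tag{1}$$
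$$\rho(X_K\cup Y_h)\ge b(K)+C_h,\tag{2}$$
$$\rho(X\cup Y_h)\ge F_1+C_h.\tag{3}$$

*One maximum flow on $O(kM)$ arcs decides this and finds such a schedule.*

*Proof.* Join a root to each source $i$ with capacity $a_i$. Join $i$ to a node for each link $e=(i,j)$ with capacity $u_e$. Add the following sinks, fed from the link nodes by uncapacitated arcs:

- a sink $j\in J$ of demand $b_j$, fed by $X_{\{j\}}$;
- a sink $\sigma_1$ of demand $F_1-B$, fed by $X$;
- for each $h\ge2$, a sink $\sigma_h$ of demand $F_h$, fed by $Y_h$.

A schedule exists exactly when an integral flow meets all demands. By Gale's theorem [6], this happens exactly when, for every set of sinks, the maximum flow into the set is at least its total demand. That maximum flow is $\rho(S)$, where $S$ consists of the links feeding the set.

A set containing $\sigma_1$ can be enlarged by all of $J$ without changing $S$. Likewise, a set containing $\sigma_h$ can be enlarged by $\sigma_2,\dots,\sigma_{h-1}$. The sets closed under these enlargements give (1)–(3). □

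Call $(X,Y)$ *$C_h$-feasible* if there is a two-stage schedule with flows $F_1,C_h$ supported on $X,Y$. By the two-stage case of Theorem 2.1, this means that (1)–(3) hold for this $h$ with $Y_h=Y$. Let $\Gamma_h(X)$ be the least link time $\beta$ for which $(X,E(\beta))$ is $C_h$-feasible, or $\infty$ if there is none. Put

$$\Gamma(X)=\sum_{h=2}^k\Gamma_h(X),\qquad G(\alpha)=\Gamma(E(\alpha)).$$

Both functions are non-increasing.

**Theorem 2.2** ([14, Thm. 1]). $T^*=\min_{1\le x\le s}\,(t^x+G(t^x))$.

*Proof.* If $G(\alpha)<\infty$, the sets $Y_h=E(\Gamma_h(E(\alpha)))$ are nested. Theorem 2.1 then gives a schedule of value at most $\alpha+G(\alpha)$.

Conversely, take a schedule with $T_1=\alpha$. Its $h-1$ fastest later stages carry at least $C_h$ units. Merging them and discarding the excess shows that the slowest of them takes time at least $\Gamma_h(E(\alpha))$. Now sum over $h$. □

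**Remark 2.3.** We call one evaluation of $G$ a *restricted problem*. For $k=2$, it minimizes the Stage-II time subject to $T_1\le\alpha$. Binary search solves it with at most $(k-1)\lceil\log_2(s+1)\rceil$ maximum flows on $O(M)$ arcs.

**Remark 2.4.** If $X$ satisfies (1) and $\rho(Y)\ge F_1+C_h$, then $(X,Y)$ is $C_h$-feasible, because $F_1\ge B$. In a feasible instance, let $\gamma_h$ be the least link time with $\rho(E(\gamma_h))\ge F_1+C_h$. Every finite value of $\Gamma_h$ is therefore at most $\gamma_h$.

**Outline of Algorithm-C [11].** Let $k=2$, and let $T_2^L=t^q$ be the least time for which the links of $E(t^q)$ have total capacity at least $F_2$. The algorithm starts from a pair of stage times $(t^r,t^p)$ with least Stage-I time.

Each subsequent restricted problem minimizes the Stage-I time subject to a strictly smaller Stage-II time. Stage I may not use a link for which $t_e+T_2^L$ is at least the best value found. These problems are of the same kind as those of Remark 2.3, with the roles of the stages exchanged.

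The algorithm stops when the problem becomes infeasible or the Stage-II time reaches $T_2^L$. The bound of [11] is $N=\min\{s-r+1,\ p-q+1\}$.

## 3. Drawback of Algorithm-C and motivation

Algorithm-C moves along the trade-off between the two stages one point at a time.

**Remark 3.1.** *If $\alpha$ is a link time with $G(\alpha)<\infty$ and $\alpha+T_2^L<T^*$, then Algorithm-C records a pair with Stage-II time $G(\alpha)$.*

Indeed, no link of $E(\alpha)$ is ever forbidden to Stage I. So the first pair has Stage-I time at most $\alpha$, and any pair with Stage-II time above $G(\alpha)$ has a successor with Stage-I time at most $\alpha$. A pair with Stage-I time at most $\alpha$ has Stage-II time at least $G(\alpha)$. The strictly decreasing Stage-II times must therefore reach $G(\alpha)$ exactly.

Consider the network $\mathcal N_m$, for even $m$, with

$$k=n=2,\qquad a_i=2,\qquad u_e=1,\qquad b_1=F_1=F_2=m/2,\qquad b_2=0.$$

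Here $\rho(X)=|X|$. Let $U_j(x)$ count the links into destination $j$ with time at most $x$. For $\beta\le\alpha$, conditions (1)–(3) for $(E(\alpha),E(\beta))$ reduce to

$$U_1(\alpha)\ge m/2,\qquad U_1(\beta)+U_2(\beta)\ge m/2,\qquad U_1(\alpha)+U_2(\beta)\ge m.\tag{4}$$

For $\beta>\alpha$, they reduce to $U_1(\alpha)\ge m/2$ and $U_1(\beta)+U_2(\beta)\ge m$.

Let $\phi$ be a divisor of $m$, and split the sources into $\phi$ equal groups. Give the links of group $c$ independent uniform times in $((c-1)/\phi,c/\phi)$. For $\phi=1$, all times are uniform in $(0,1)$.

**Theorem 3.2.** *On this instance, with probability $1-O(1/m)$, Algorithm-C records at least $M/40$ pairs.*

*Proof.* We may assume that $m$ is large. Put $\delta=2\sqrt{\ln m/(\phi m)}$. The count $U_j(x)$ has mean $mx$, and at most $m/\phi$ of its indicators are non-constant. Apply Hoeffding's inequality at the multiples of $1/m$, and monotonicity between them. With probability $1-O(1/m)$, the times are distinct and

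$$|U_j(x)-mx|\le\delta m\qquad(0\le x\le1,\ j=1,2).\tag{5}$$

The feasibility conditions then give $T^*\ge1-2\delta$. Also $T_2^L\le1/4+\delta$.

Let $\alpha\in[0.6,0.7]$ be a link time, and let $\beta$ be the least time with $U_2(\beta)=m-U_1(\alpha)$. By (5), $|\beta-(1-\alpha)|\le2\delta$. Hence $\beta\le\alpha$ and all of (4) holds, while no smaller $\beta$ satisfies (4). Thus $G(\alpha)=\beta$, and

$$G(\alpha)\le1-\alpha+2\delta.\tag{6}$$

At least $m/20$ links into destination 1 have their times in $[0.6,0.7]$. These times give distinct values of $G$, and Remark 3.1 applies to each. □

A faster method must therefore discard most of the trade-off without computing it.

## 4. Theoretical results and proposed algorithm

### 4.1. Strategy to find an optimal schedule

**Definition 4.1.** The *key* of an interval $[x,y]\subseteq\{1,\dots,s\}$ is $t^x+G(t^y)$. In a feasible instance, the interval is *settled* if its key is at least $T^*$. Let $\kappa$ be the least number of settled intervals that partition $\{1,\dots,s\}$.

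The key is a lower bound for $t^z+G(t^z)$ on $[x,y]$. Every singleton is settled, so $\kappa\le s$.

> **Algorithm-D.**
>
> **Step 1.** Compute $G(t^s)$. If it is infinite, report infeasibility and stop. Otherwise start a list with the interval $[1,s]$.
>
> **Step 2.** Select a listed interval $[x,y]$ of least key, preferring a singleton in case of a tie. If $x=y$, go to Step 4.
>
> **Step 3.** Put $z=\lfloor(x+y)/2\rfloor$ and compute $G(t^z)$. Replace $[x,y]$ by $[x,z]$ and $[z+1,y]$. Go to Step 2.
>
> **Step 4.** Return the schedule given by the proof of Theorem 2.2 for $\alpha=t^x$.

Step 1 detects infeasibility correctly by Theorem 2.2. Until Theorem 4.9, the instance is assumed feasible.

**Theorem 4.2.** *Algorithm-D returns an optimal schedule. The number of restricted problems it solves lies between $\kappa$ and $\min\{s,\ 1+\kappa\lceil\log_2s\rceil\}$.*

*Proof.* The list always partitions $\{1,\dots,s\}$, and its size equals the number of restricted problems solved. Some listed interval contains an optimal index, so the selected key is at most $T^*$. A selected singleton is therefore optimal. At that moment all listed intervals are settled, so their number lies between $\kappa$ and $s$.

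Fix a partition into $\kappa$ settled blocks. Suppose that $[x,y]$ contains no left endpoint of a block. Then it lies in a block $[x',y']$ with $x'<x$. Its key is at least $t^x+G(t^{y'})>T^*$, so it is never split.

Intervals at the same depth of the bisection are disjoint, so at most $\kappa$ of them are split. Splits occur at no more than $\lceil\log_2s\rceil$ depths. □

### 4.2. Bounds for arbitrary times

List the links of source $i$ in non-decreasing order of time. Let $r_i$ be the length of the shortest initial segment with total capacity at least $a_i$, or $n$ if there is none. Put $R=\sum_ir_i$. In particular, $R\le m$ if $u_{ij}\ge a_i$ for all links.

**Theorem 4.3.** *We have $\kappa\le1+(k-1)\min\{B+2,R\}$. For $k=2$, also $\kappa\le1+N$.*

*Proof.* An interval on which $G$ is constant is settled. It therefore suffices to count the finite values of $G$, allowing one further interval for $G=\infty$.

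Fix $h$, and let $\beta'<\beta$ be finite values of $\alpha\mapsto\Gamma_h(E(\alpha))$. Choose $X=E(\alpha)$ with $\Gamma_h(X)=\beta$. Then $(X,E(\beta'))$ is not $C_h$-feasible.

Suppose that $\rho(E(\beta'))=\rho(E(\beta))$. At each source, either $E(\beta')$ already has capacity at least $a_i$, or $E(\beta)\setminus E(\beta')$ has capacity zero. Thus $\rho(S\cup E(\beta'))=\rho(S\cup E(\beta))$ for every $S$, which contradicts Theorem 2.1.

Distinct values $\beta$ therefore give distinct integers $\rho(E(\beta))$. These are at least $C_h>0$, by (2) with $K=\emptyset$. The function $\rho(E(\cdot))$ increases only at the times of the $R$ links in the initial segments. Hence there are at most $R$ values.

Next suppose that $\rho(E(\beta'))\ge B+C_h$. Then $(X,E(\beta'))$ satisfies (1) and (2), so it violates (3). In particular, $\rho(X)<F_1+C_h$. Since $X$ and $E(\beta)$ are nested, (3) for this pair gives $\beta\ge\gamma_h$. Remark 2.4 yields $\beta=\gamma_h$. So at most two values have $\rho(E(\cdot))\ge B+C_h$, and there are at most $B+2$ values in all.

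Each $\Gamma_h(E(\cdot))$ is monotone, and $G$ changes only when one of them does. This proves the first bound.

For $k=2$, the finite values of $G$ are attained at $\alpha\ge t^r$ and lie among $t^q,\dots,t^p$. There are at most $N$ of them. □

### 4.3. Bounds for random times

The next model is standard in smoothed analysis; compare [2, 8].

**Definition 4.4.** Let $\phi\ge1$. The times are *$\phi$-smooth* if they are independent and some probability measure $\mu$ on $[0,\infty)$ satisfies $\Pr(t_e\in A)\le\phi\,\mu(A)$ for all links $e$ and Borel sets $A$. All other data are fixed before the times are drawn.

Independent, identically distributed times, discrete or continuous, have $\phi=1$. Arbitrary times in $[0,1]$ with independent uniform noise from $[0,\sigma]$ added have $\phi=1+1/\sigma$. Every deterministic instance has $\phi=s$. Algorithm-D uses neither $\phi$ nor $\mu$.

Let $Q$ be the quantile function of $\mu$ on $(0,1)$, extended by $Q(0)=0$ and $Q(1)=\infty$. Let $f_e\le\phi$ be the density of $t_e$ with respect to $\mu$. If $z_e\in(0,1)$ has density $f_e\circ Q$, then $Q(z_e)$ has the law of $t_e$. We may thus assume that $t_e=Q(z_e)$, where the $z_e$ are independent with densities at most $\phi$.

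Fix a positive integer $D$. For $0\le l\le D$, put

$$Z_l=\{e:z_e\le l/D\},\qquad W_l=\sum_{e\notin Z_l}\frac1{\Pr(z_e>l/D)}.$$

Let $\mathcal F_l$ be the $\sigma$-field generated by $Z_l$ and the values $z_e$ for $e\in Z_l$. Given $\mathcal F_l$, the remaining $z_e$ are independent, each conditioned to exceed $l/D$.

The idea of the proof is as follows. No rule can recover the index $l$ from the set $Z_l$ for many values of $l$. However, wherever the search needs refinement, $l$ can be recovered from $T^*-\Gamma(Z_l)$.

**Theorem 4.5.** *Let $0\le c\le D$, and let $\theta:2^E\to\{0,\dots,D\}$ be an $\mathcal F_c$-measurable random function. Let $H$ count the indices $l\in\{c,\dots,D\}$ with $\theta(Z_l)=l$. Then*

$$\mathbb E[H\mid\mathcal F_c]\le1+\sqrt{2\phi W_c(1+\ln D)}.$$

*Proof.* Condition on $\mathcal F_c$, so that $\theta$ is fixed. Let $\pi_l$ be the conditional law of $Z_l$. Write

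$$d_H(\pi,\pi')^2=\sum_X\big(\sqrt{\pi(X)}-\sqrt{\pi'(X)}\big)^2.$$

We use two standard facts about this Hellinger distance [18, Sect. 2.4]. The probabilities of any event under $\pi$ and $\pi'$ differ by at most $d_H(\pi,\pi')$. For product measures, $d_H^2$ is at most the sum of the squared distances between the factors.

Since $\pi_l(\theta=l)=\pi_l(\theta\ge l)-\pi_l(\theta\ge l+1)$, regrouping gives

$$\mathbb E[H\mid\mathcal F_c]\le1+\sum_{l>c}\big[\pi_l(\theta\ge l)-\pi_{l-1}(\theta\ge l)\big]\le1+\sum_{l>c}d_H(\pi_l,\pi_{l-1}).\tag{7}$$

For $e\notin Z_c$, put $p_{e,l}=\Pr(z_e\le l/D\mid z_e>c/D)$. This sequence is non-decreasing in $l$, with steps at most

$$\eta_e=\frac{\phi}{D\Pr(z_e>c/D)}\ge\frac1D.$$

Whenever $0\le p'<p\le p'+\eta_e$,

$$(\sqrt p-\sqrt{p'})^2\le\frac{(p-p')^2}{p}\le\int_{p'}^p\min\{1,\eta_e/x\}\,dx.$$

Over $[0,1]$, this integrand has integral at most $1/D+\eta_e\ln D\le\eta_e(1+\ln D)$. Apply the estimate to the two monotone sequences $p_{e,l}$ and $1-p_{e,l}$, and sum over $e$. This gives

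$$\sum_{l>c}d_H(\pi_l,\pi_{l-1})^2\le2(1+\ln D)\sum_{e\notin Z_c}\eta_e=\frac{2\phi W_c(1+\ln D)}{D}.$$

The last sum in (7) has at most $D$ terms, so the Cauchy–Schwarz inequality completes the proof. □

Because $T^*$ depends on all the times, we must control many rules $\theta$ simultaneously. The next step adapts the moment argument of Khas'minskii [12].

**Theorem 4.6.** *In Theorem 4.5, put $\Lambda=1+\sqrt{2\phi(1+\ln D)\max_lW_l}$. Then $\mathbb E\exp(H/(3\Lambda))\le2$.*

*Proof.* Define $\Lambda_l$ like $\Lambda$, with the maximum restricted to indices at most $l$. For $l\ge c$, put $\xi_l=\mathbf 1[\theta(Z_l)=l]/\Lambda_l$. This variable is $\mathcal F_l$-measurable and lies in $[0,1]$.

The $\Lambda_l$ are non-decreasing, and $\theta$ is $\mathcal F_l$-measurable. Theorem 4.5, with $l$ in place of $c$, therefore gives

$$\mathbb E\Big[\sum_{l'\ge l}\xi_{l'}\,\Big|\,\mathcal F_l\Big]\le1.$$

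Summing out the last index repeatedly shows that $\mathbb E\sum_{l_1<\dots<l_j}\xi_{l_1}\cdots\xi_{l_j}\le1$ for every $j$. Hence

$$\mathbb E\prod_{l\ge c}(1+\xi_l/2)\le\sum_{j\ge0}2^{-j}=2.$$

Finally, $1+x/2\ge\exp(x/3)$ on $[0,1]$, and $\sum_l\xi_l\ge H/\Lambda$. □

For $1\le l\le D$, call the cell $((l-1)/D,l/D]$ *critical* if

$$Q((l-1)/D)+\Gamma(Z_l)<T^*.$$

**Theorem 4.7.** *For each $c\in\{0,\dots,D\}$, there is a list of $k(DM^{k-1}+1)$ rules $\theta$, all $\mathcal F_c$-measurable, with the following property. The number of critical cells is at most $k$ times the largest count $H$ among all the listed rules.*

*Proof.* Let cell $l$ be critical. Then $\Gamma(Z_l)$ is finite, so $Z_l$ satisfies (1). Its largest time $\alpha$ satisfies $\alpha\le Q(l/D)$ and $Z_l\subseteq E(\alpha)$. Theorem 2.2 gives $T^*\le Q(l/D)+\Gamma(Z_l)$. Thus

$$Q((l-1)/D)<T^*-\Gamma(Z_l)\le Q(l/D).\tag{8}$$

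*Construction of the rules.* Let $\Gamma_h^c(X)$ be the least time $\beta$ of a link in $Z_c$ for which $(X,Z_c\cap E(\beta))$ is $C_h$-feasible, or $\infty$ if there is none. This function is $\mathcal F_c$-measurable. For $1\le g\le k$ and real $T$, define $\theta_{c,g,T}(X)$ as the index $l\ge1$ with

$$Q((l-1)/D)<T-\sum_{h=2}^g\Gamma^c_h(X)\le Q(l/D),$$

or as $0$ if there is none. The index is unique because $Q$ is non-decreasing.

For fixed $c$ and $g$, consider the numbers $v+Q(l/D)$, where $0\le l<D$ and $v$ is a sum of $g-1$ times of links in $Z_c$, repetitions allowed. There are at most $DM^{k-1}$ of them, and they are $\mathcal F_c$-measurable. The rule depends on $T$ only through which of these numbers lie below $T$. Sorting them gives an $\mathcal F_c$-measurable list of $DM^{k-1}+1$ rules, padded by repetition, that contains $\theta_{c,g,T}$ for every $T$.

*Counting critical cells.* For $2\le h\le k$, let $c_h$ be the least index with $\rho(Z_{c_h})\ge F_1+C_h$. Put $c_1=0$ and $c_{k+1}=D+1$. Fix $g$, write $c=c_g$, and let $l$ be critical with $c_g\le l<c_{g+1}$. All the sets $Z_l$ and $E(\beta)$ are nested, being initial segments in the order of the $z_e$.

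If $h>g$, then $\rho(Z_l)<F_1+C_h$. Condition (3) and Remark 2.4 give $\Gamma_h(Z_l)=\gamma_h$.

If $2\le h\le g$, then $(Z_l,Z_c)$ is $C_h$-feasible by Remark 2.4. So $\Gamma_h(Z_l)$ and $\Gamma^c_h(Z_l)$ are both at most the largest time in $Z_c$. For every smaller $\beta$ we have $E(\beta)\subseteq Z_c$, so the two definitions test the same pair. Hence $\Gamma_h(Z_l)=\Gamma_h^c(Z_l)$.

Take $T=T^*-\sum_{h>g}\gamma_h$, which does not depend on $l$. By (8), $\theta_{c,g,T}(Z_l)=l$ for every critical $l$ in this range. There are $k$ ranges, which proves the claim. □

**Theorem 4.8.** *For $\phi$-smooth times, $\mathbb E\,\kappa=O(k^2\sqrt{\phi M}\log^{5/2}M)$.*

*Proof.* Since $\kappa\le M$, we may assume that $\phi\le M$. Put $L=\lceil4\log_2M\rceil$ and use the grids $D=1,2,4,\dots,2^L$.

Let $W^*=\max_lW_l$ on the finest grid. It also bounds the $W_l$ of every coarser grid. Each process $\mathbf 1[z_e>l/D]/\Pr(z_e>l/D)$, taken as zero when the denominator vanishes, is a non-negative supermartingale starting at 1. Thus $W_l$ is a non-negative supermartingale with $W_0=M$. The maximal inequality gives $\Pr(W^*\ge x^2)\le M/x^2$, and so

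$$\mathbb E\sqrt{W^*}\le2\sqrt M.\tag{9}$$

Over all grids and all $c$, Theorem 4.7 lists $S=M^{O(k)}$ rules. By Theorem 4.6 and Markov's inequality, each satisfies

$$\Pr\big(H>3\Lambda\ln(2SM)\big)\le\frac1{SM}.$$

With probability at least $1-1/M$, every grid therefore has

$$O\big(k^2\sqrt{\phi W^*}\log^{3/2}M\big)\tag{10}$$

critical cells. Moreover, the probability that some cell of the finest grid contains two of the $z_e$ is at most $M^2\phi\,2^{-L}\le1/M$. The two exceptional events contribute at most 2 to $\mathbb E\,\kappa$. Assume that neither occurs.

Starting from $(0,1]$, bisect critical cells until every remaining cell is non-critical or belongs to the finest grid. The number of remaining cells is at most $1$ plus $L$ times the bound (10).

Assign each link time $\alpha$ to the remaining cell that contains $\max\{z_e:t_e=\alpha\}$. This partitions $\{1,\dots,s\}$ into intervals. A cell of the finest grid receives at most one index, and singletons are settled. If a non-critical cell $l$ of grid $D$ receives $[x,y]$, then $t^x\ge Q((l-1)/D)$ and $E(t^y)\subseteq Z_l$. Hence

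$$t^x+G(t^y)\ge Q((l-1)/D)+\Gamma(Z_l)\ge T^*.$$

All the intervals are settled, so $\kappa=O(k^2\sqrt{\phi W^*}\log^{5/2}M)$. Taking expectations with (9) finishes the proof. □

### 4.4. Theoretical justification of Algorithm-D

**Theorem 4.9 (main theorem).** *On every instance of Section 2, Algorithm-D returns an optimal schedule or correctly reports infeasibility. Let $N_D$ be the number of restricted problems it solves.*

*(a) For arbitrary times, $N_D\le s$ and*
$$N_D\le1+\big(1+(k-1)\min\{B+2,R\}\big)\lceil\log_2s\rceil.$$
*For a feasible instance with $k=2$, the minimum may be replaced by $\min\{N,B+2,R\}$.*

*(b) For $\phi$-smooth times and arbitrary fixed availabilities, requirements, capacities and flows,*
$$\mathbb E\,N_D=O\big(k^2\sqrt{\phi\,mn}\,\log^{7/2}(mn)\big),$$
*with an absolute implied constant.*

*Proof.* An infeasible instance is detected in Step 1, with $N_D=1$. Otherwise, combine Theorem 4.2 with Theorem 4.3 for (a), and with Theorem 4.8 for (b). □

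## 5. Numerical example

Take $\mathcal N_{600}$ with $t_{i1}=i$ and $t_{i2}=2i$. There are $s=900$ distinct times, and $t^x=x$ for $x\le600$. The conditions of Section 3 give $G(\alpha)=\infty$ for $\alpha<300$, and

$$G(\alpha)=\min\{400,\max\{200,\,1200-2\alpha\}\}\qquad(\alpha\ge300).$$

Thus $T^*=700$, attained by the pairs $(300,400)$ and $(500,200)$. Also $T_2^L=200$.

By Remark 3.1, Algorithm-C records each of the 100 Stage-II times $400,398,\dots,202$. Algorithm-D evaluates $G(t^z)$ for

$$\begin{aligned}z={}&900,450,225,338,282,394,675,563,507,479,493,310,\\&296,465,486,500,497,422,303,300,298,499,299.\end{aligned}$$

It then selects a singleton of key 700, having solved 23 restricted problems.

## 6. Computational complexity

A maximum flow on $O(M)$ arcs with polynomially bounded integer capacities can be computed deterministically in time $M^{1+o(1)}$ [3]. Suppose that $k$ is fixed, the integer data are polynomially bounded in $M$, and times can be added and compared at unit cost. By Remark 2.3 and Theorem 4.9, the expected running time for $\phi$-smooth times is

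$$\sqrt\phi\,(mn)^{3/2+o(1)}.$$

For $m=n$ and independent, identically distributed times, this is $n^{3+o(1)}$. With the same flow routine, the general bounds of [11, 14] give $n^{4+o(1)}$.

The analysis is tight up to logarithmic factors.

**Theorem 6.1.** *On the $\phi$-smooth instance of Theorem 3.2, with probability $1-O(1/m)$,*
$$N_D\ge\kappa=\Omega\big(\sqrt{\phi M/\log M}\big).$$

*Proof.* Work on the event used in Theorem 3.2. Suppose that a settled interval contains the indices of two times $\alpha<\alpha'$ in $[0.6,0.7]$. Then $\alpha+G(\alpha')\ge T^*\ge1-2\delta$, and (6) gives $\alpha'-\alpha\le4\delta$.

At least $m/20$ links into destination 1 have times in $[0.6,0.7]$. By (5), one settled interval covers at most $6\delta m+1\le7\delta m$ of them. Hence $\kappa\ge1/(140\delta)$, and Theorem 4.2 applies. □

We finally consider all algorithms and arbitrary times. The *Orthogonal Vectors* (OV) problem gives sets $p_1,\dots,p_\nu,q_1,\dots,q_\nu\subseteq[d]=\{1,\dots,d\}$ and asks whether some $p_i$ and $q_\tau$ are disjoint. The moderate-dimension OV conjecture [7] states that for no $\varepsilon>0$ can this be decided in time $\nu^{2-\varepsilon}d^{O(1)}$. Several related hypotheses have recently been refuted (see [4]). We know of no refutation of this one, and the reduction below is unconditional.

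**Theorem 6.2.** *Suppose that, for some $\varepsilon\in(0,1)$, TSCTMTP-F with polynomially bounded integer data and times can be solved in time $O((mn)^{2-\varepsilon})$. Then OV can be decided in time $\nu^{2-\varepsilon}d^{O(1)}$.*

*Proof.* Each $q_\tau$ is tested at one pair of thresholds and then neutralized by a further link. This device comes from lower bounds for incremental maximum flow [5, 16].

Assume that $\nu,d\ge2$, and put $w=\nu d^2$ and $A=2dw$. For $K\subseteq[d]$, write $s_i=|p_i\cap K|$ and define

$$f(K)=\sum_{i=1}^\nu\sum_{r=2}^d\min\{r,s_i\},\qquad \psi(K)=\sum_{i=1}^\nu\Big(ds_i-\binom{s_i}2-1\Big).$$

Since $\sum_{r=1}^d\min\{r,s_i\}=ds_i-\binom{s_i}2$, we have

$$f(K)-\psi(K)=|\{i:p_i\cap K=\emptyset\}|.\tag{11}$$

Also $0\le f\le w$ and $-\nu\le\psi\le w-\nu$. Count the sets $p_i$ containing each element and each pair of elements. From these counts, all the values $\psi(q_\tau)$ are obtained in total time $O(\nu d^2)$. Put

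$$\lambda_\tau=(\tau-1)A-w|q_\tau|+\psi(q_\tau).$$

Then $\lambda_{\tau+1}-\lambda_\tau\ge A-dw-w>0$.

*The instance.* The destinations are $0,1,\dots,d+2$, with

$$b_0=\nu A,\qquad b_1=\dots=b_d=w,\qquad b_{d+1}=1,\qquad b_{d+2}=0.$$

Take $F_1=B$ and $F_2=dw+\lambda_\nu+1$. The sources are as follows.

1. One source of availability $B-1$. It has a link of capacity $b_j$ and time 1 to each $j\in\{0,\dots,d\}$.
2. One source of availability 1. It has a unit link of time $\nu+1$ to destination $d+1$.
3. For each $i\le\nu$ and $r=2,\dots,d$, a source of availability $r$. It has unit links of time $\nu+1$ to the elements of $p_i$.
4. For each $\tau\le\nu$, a source of availability $A$. It has links of capacity $2w$ and time $\nu+\tau$ to $[d]\setminus q_\tau$. It also has a link of capacity $A$ and time $\nu+\tau+1$ to destination 0.
5. For each $\tau<\nu$, a source of availability $\lambda_{\tau+1}-\lambda_\tau$. It has a link of that capacity and time $\nu+1-\tau$ to destination $d+2$.

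All other links have capacity 0 and time 1. We have $0<F_2\le\nu A$, so the sources of types 1, 2 and 4 make the instance feasible. It has $mn=O(\nu d^2)$ and polynomially bounded data.

*Equivalence.* Destination $d+1$ forces $T_1\ge\nu+1$, and always $T_2\ge1$. Hence $T^*\le2\nu+1$ if and only if, for some $\tau\in\{1,\dots,\nu\}$, the pair

$$X=E(\nu+\tau),\qquad Y=E(\nu+1-\tau)$$

is $F_2$-feasible. For this pair, the first two sources ensure (1). Since $F_1=B$, condition (3) is the case $K=J$ of (2).

It remains to minimize $\rho(X_K\cup Y)-b(K)$ over $K$. Membership of $d+1$ in $K$ does not affect this quantity. Removing $d+2$ cannot increase it. Adding 0 cannot increase it either, because $\rho$ then grows by at most $\nu A=b_0$.

So take $K=\{0\}\cup K'$ with $K'\subseteq[d]$. The five types of source contribute to $\rho(X_K\cup Y)$, respectively,

$$B-1,\qquad 0,\qquad f(K'),\qquad(\tau-1)A+2w|K'\setminus q_\tau|,\qquad\lambda_\nu-\lambda_\tau.$$

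Subtract $b(K)=\nu A+w|K'|$, and use $2|K'\setminus q_\tau|-|K'|=|K'\triangle q_\tau|-|q_\tau|$. This gives

$$\rho(X_K\cup Y)-b(K)=F_2-1+f(K')-\psi(q_\tau)+w\,|K'\triangle q_\tau|.$$

As $0\le f\le w$, the minimum is attained at $K'=q_\tau$. By (11), it is at least $F_2$ exactly when some $p_i$ is disjoint from $q_\tau$. Thus $T^*\le2\nu+1$ if and only if the OV instance has a disjoint pair. □

## 7. Concluding remarks

1. For independent, identically distributed times on any fixed network, TSCTMTP-F is solved exactly with about $\sqrt{mn}$ restricted problems in expectation, up to logarithmic factors. Algorithm-C can need order $mn$ on such instances. Randomness affects only the amount of work, never the optimality of the answer.
2. For arbitrary times and two stages, $O((B+1)\log(mn))$ restricted problems suffice. If $u_{ij}\ge a_i$ on all links, $O(m\log(mn))$ suffice. On other instances the bound of Theorem 4.9(a) can exceed $N$ by a logarithmic factor. Running the two algorithms alternately needs at most twice the smaller of their counts.
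3. Under the OV conjecture, the exponent 2 in the worst-case time $(mn)^{2+o(1)}$ cannot be lowered. The hard instances have many more sources than destinations, so Theorem 6.2 does not settle the worst case for square instances.
4. The bounds are asymptotic, and no computational experiments are reported. The logarithmic gap between Theorems 4.9(b) and 6.1 remains open.
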